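# HOW MUCH CAN ADAPTIVE REORDERING SAVE? SHARP MINIMAX LIMITS WITHOUT MONOTONICITY OR DETERMINISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact model comparison buys labels until no completion of the missing ones can change the verdict. Anonymous (2026) proved that adaptive reordering has no worst-case value on a product support when policies are deterministic and the verdict is a monotone function of an additive score. We remove monotonicity and determinism. For an arbitrary decision rule, let $\rho$ count the returns to interleaved verdicts as the score increases. Every deterministic policy can be forced to buy all but $\lfloor\rho/2\rfloor$ of the labels that a width-sorted list ever reaches, and this bound is attained. The case $\rho=0$ contains the earlier theorem and extends it to equivalence tests and all unimodal rules. For these rules, the supremum of the ratio between randomized fixed orders and randomized adaptive policies is exactly $2$. It is approached with binary labels, unit costs and one threshold; the earlier paper's best example was $7/6$. For arbitrary rules and costs, the largest ratio is $\Theta(\log(\rho+2))$, with or without randomization.

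## 1 INTRODUCTION

An evaluator has two frozen models, a fixed cohort and a price for each missing label. The question may be whether the new model is better. It may also be whether the two models agree to within a tolerance, or whether the score falls in one of several bands reserved for manual review. The evaluator can work down a prepared list, or can choose each label using earlier answers and coin tosses. How much can that freedom save?

Anonymous (2026, Theorem 1) answered this for monotone verdicts and deterministic policies on a product support. The saving is zero, and sorting cases by the width of their possible contributions is optimal. That paper also showed that equality can fail without either hypothesis. A non-monotone rule saves one label out of three, and randomized reordering gains a factor $7/6$ on a four-case instance. It left open how large either effect can be.

We determine both. List the attainable scores in increasing order and write down their verdicts. If a wide case is irrelevant while a narrower case is relevant, this word must repeat a change of verdict, in the pattern $abab$. Fixing the wide case uses up the repetition. An adversary can therefore charge every label that the policy avoids to a repetition in the word. A monotone rule has none to spend.

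**Relation to classical results.** Our adversary answers from a witness for the narrowest relevant case, as in Anonymous (2026, Lemma 2). The new ingredient is the potential that pays for cases whose relevance is lost. Montanaro & Osborne (2009, Lemma 15) proved that a Boolean threshold function with $n$ relevant bits has sensitivity at least $\lceil(n+1)/2\rceil$. This already bounds the randomized gap by two for binary thresholds with unit costs. We extend their argument and construct the matching separation.

Our contributions are:

- **A minimax theorem for every decision rule.** With unit costs, width order is within $\lfloor\rho/2\rfloor$ labels of the best deterministic adaptive policy, for all rules at once. The bound is exact. When $\rho=0$, width order is optimal for all costs (Theorem 1, Proposition 1).
- **The exact randomized gap.** When $\rho=0$, and in particular under the hypotheses of the earlier theorem, the supremum of the randomized fixed-to-adaptive ratio is $2$ (Theorem 2).
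- **A logarithmic ratio in general.** For any costs, the deterministic and randomized ratios are $O(\log(\rho+2))$, independently of the cohort size. This order is attained (Theorem 3). The method also gives the tight order for rules based on several metrics (Corollary 2).

## 2 Problem Setup and Verdict Words

**Fixed comparison.** Case $i\in[n]$ has a finite nonempty contribution set $\mathcal A_i\subset\mathbb R$, a width $w_i=\max\mathcal A_i-\min\mathcal A_i$ and a cost $c_i>0$. Write $c(S)=\sum_{i\in S}c_i$. The set of worlds is $\Gamma=\prod_i\mathcal A_i$. The class of a world is
$$\lambda(d)=g\Big(\sum_i d_i\Big),$$
where the *link* $g:\mathbb R\to\mathcal Y$ is arbitrary. We assume that $\lambda$ is not constant.

A *witness pair* for $i$ consists of two worlds of different classes that differ only in case $i$. Cases with a witness pair are *relevant* and form the set $\mathcal R$. A *width order* lists the cases by nonincreasing width, with any tie-breaking.

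**Exact reveals and policy cost.** A set $C$ *certifies* $d$ if all worlds agreeing with $d$ on $C$ have class $\lambda(d)$. A policy reveals cases one at a time and may stop only when the revealed set certifies. A fixed order reveals its shortest certifying prefix. We compare the following values.

- $\mathrm{OPT}_{\rm ad}$ and $\mathrm{OPT}_{\rm fix}$ are the optimal worst-case costs of deterministic adaptive policies and of fixed orders.
- $\mathrm{RAND}_{\rm ad}$ and $\mathrm{RAND}_{\rm fix}$ are the optimal worst-world expected costs of distributions over such policies and orders.
- $\mathrm{CERT}=\max_d\min\{c(C):C\text{ certifies }d\}$ is the worst-case cost of an oracle that knows the world.

They satisfy
$$\mathrm{CERT}\le\mathrm{RAND}_{\rm ad}\le\mathrm{OPT}_{\rm ad}\le\mathrm{OPT}_{\rm fix}=c(\mathcal R),\qquad \mathrm{RAND}_{\rm ad}\le\mathrm{RAND}_{\rm fix}\le c(\mathcal R).\tag{1}$$
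Only the equality needs comment. The set $\mathcal R$ certifies every world, because irrelevant cases can be changed one at a time without changing the class. Conversely, on a witness world for its last relevant case, a fixed order must reach that case.

**Returns.** The *verdict word* is $g(s_1)g(s_2)\cdots$, where $s_1<s_2<\cdots$ are the attainable sums. A *run* is a maximal block of equal letters. A class $a$ is *crossing* if the word has a subsequence $abab$ or $baba$ for some $b\ne a$. The *return number* of a word is
$$\rho=\sum_{a\text{ crossing}}\big(\text{number of runs of }a-1\big).\tag{2}$$

Monotone and unimodal links have $\rho=0$. This includes the equivalence test $\mathbf 1[|s|\le\tau]$ and every system of tiers in $|s|$. A two-class link with $K\ge1$ cut points has $\rho\le K-1$ on every cohort.

A *box* is a product $B=\prod_iB_i$ with $\emptyset\ne B_i\subseteq\mathcal A_i$. It has its own widths, relevant cases, verdict word and return number $\rho(B)$. We write $\rho=\rho(\Gamma)$. Deleting letters from a word cannot create a crossing or increase the number of runs of a class. Hence passing to a subsequence, or to a smaller box, never increases the return number.

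## 3 Minimax Acquisition for an Arbitrary Link

**Lemma 1** (An irrelevant wide case costs two returns)**.** *In a box $B$, let $j$ be relevant, and let $i$ be irrelevant and at least as wide as $j$. Obtain $B'$ by fixing $d_i=\min B_i$. Then $B'$ has the same relevant cases as $B$, and $\rho(B')\le\rho(B)-2$.*

*Proof.* Since $i$ is irrelevant, any witness pair in $B$ can be moved into $B'$ without changing its classes. This proves the first claim.

Let $S$ be the set of sums of $B'$, and let $w$ be the width of $i$ in $B$. All points of $S$ and $S+w$ are sums of $B$, and $g(s+w)=g(s)$ for $s\in S$. A witness pair for $j$ gives two points of $S$ with different classes at distance at most $w$. Between them are consecutive points $p<q$ of $S$ with
$$a=g(p)\ne g(q)=b,\qquad q\le p+w.$$
In fact $q<p+w$, because $g(p+w)=a$.

Write the word of $B'$ as $U\,ab\,V$, where the displayed letters come from $p$ and $q$. List the points of $S$ up to $q$, followed by the points of $S+w$ from $p+w$ onward. These are increasing sums of $B$, so $U\,abab\,V$ is a subsequence of the word of $B$.

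In $U\,abab\,V$, the classes $a$ and $b$ are crossing, and each has one more run than in $U\,ab\,V$. Every other class keeps its number of runs, and every crossing class remains crossing. Thus $\rho(B)\ge\rho(U\,abab\,V)\ge\rho(B')+2$. □

**Theorem 1** (Universal fixed ordering for every link)**.** *Let $g$ be arbitrary and put $r=\lfloor\rho/2\rfloor$. Let $\sigma$ be a width order, and let $P$ be its shortest prefix containing $\mathcal R$.*

*(a) The order $\sigma$ never reveals a case outside $P$.*

*(b) Every deterministic adaptive policy, on some world, reveals all but at most $r$ cases of $P$.*

*(c) There are worlds $d,d'$ such that any certificates $C$ of $d$ and $C'$ of $d'$ intersect and together contain all but at most $r$ cases of $P$.*

*Consequently, if $c^{(r)}$ is the largest total cost of at most $r$ cases of $P$, then*
$$\mathrm{OPT}_{\rm ad}\le\mathrm{OPT}_{\rm fix}\le\max_d\operatorname{cost}_\sigma(d)\le c(P)\le\mathrm{OPT}_{\rm ad}+c^{(r)}.\tag{3}$$
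*With unit costs, $|P|\le\mathrm{OPT}_{\rm ad}+r$ and $|P|\le2\,\mathrm{CERT}-1+r$. If $\rho=0$, then $P=\mathcal R$ and every term of (3) equals $c(\mathcal R)$.*

*Proof.* (a) The set $P\supseteq\mathcal R$ certifies every world.

(b) The adversary maintains a box $B$ consistent with its answers and a set $F\subseteq P$ of live cases. Its invariant has two parts: $B_i=\mathcal A_i$ for all $i\in F$, and the $\sigma$-last member of $F$, if there is one, is relevant in $B$. The invariant holds initially with $B=\Gamma$ and $F=P$.

At the start and after each answer, the adversary *cleans* the box. While some $i\in F$ is irrelevant in $B$, it privately fixes $d_i=\min\mathcal A_i$ and removes $i$ from $F$. Call such a case *discarded*. The last member of $F$ is relevant and no wider than $i$, so Lemma 1 applies. Each discard preserves the invariant and lowers $\rho(B)$ by at least two. After cleaning, every live case is relevant in $B$.

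When the policy asks for case $i$, the adversary removes $i$ from $F$ if it is there. If $F$ is now empty, it answers with any value in $B_i$. Otherwise it takes a witness pair in $B$ for the last member of $F$ and answers with the pair's common value at $i$. In both cases it restricts $B_i$ to the answer. The witness pair survives, so the invariant holds again.

While $F\ne\emptyset$, two worlds of different classes are consistent with the history, and the policy cannot stop. When it stops, every case of $P$ has therefore been revealed or discarded. Since $\rho(B)$ never increases and is nonnegative, there are at most $r$ discards. The policy follows this path on every world of the final box.

(c) Let $d,d'$ be a witness pair for the last case $j$ of $P$. Both $C$ and $C'$ must contain $j$. Put $F=P\setminus(C\cup C')$. Define a box by $B_j=\{d_j,d'_j\}$, by $B_i=\mathcal A_i$ for $i\in F$, and by $B_i=\{d_i\}$ otherwise.

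Each world of this box agrees with $d$ on $C$ or with $d'$ on $C'$, according to its value at $j$. So $j$ is its only relevant case. Every member of $F$ is at least as wide as $j$. Applying Lemma 1 to them in turn gives $2|F|\le\rho(B)\le\rho$.

Parts (a) and (b) give (3), and part (c) gives $|P|-r\le|C|+|C'|-1$. If $\rho=0$, the initial cleaning discards nothing, so $P=\mathcal R$. □

**Interpretation.** Theorem 1 of Anonymous (2026) is the monotone case of the last sentence of Theorem 1. The same list, sorted without knowledge of the link or the costs, now has a guarantee for every link. For a two-class rule with $K$ cut points, deterministic reordering saves at most $\lfloor(K-1)/2\rfloor$ labels in the worst case, however large the cohort. Neither unit-cost bound can be improved.

**Proposition 1** (The additive term is exact)**.** *For every $r\ge1$ there are instances with binary contribution sets, two classes, unit costs and $\rho=2r$ for which, respectively, (a) $\mathrm{OPT}_{\rm fix}-\mathrm{OPT}_{\rm ad}=r$, and (b) $|P|=2\,\mathrm{CERT}-1+r$.*

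For two-class step rules, we can say exactly when the gap vanishes on all cohorts.

**Corollary 1** (Two cut points are the limit)**.** *Let $g$ alternate between two classes on finitely many intervals of positive length that partition $\mathbb R$. Then $\mathrm{OPT}_{\rm ad}=\mathrm{OPT}_{\rm fix}$ for all product supports and costs if and only if $g$ has at most two cut points.*

Both proofs are in Appendix A.

### 3.1 WHAT RANDOMIZATION ADDS: A FACTOR OF TWO

Our lower bounds on adaptive cost also cover policies that may err. For $0\le\varepsilon<1/2$, let $\mathrm{RAND}_\varepsilon$ be the optimal worst-world expected cost of a randomized adaptive policy that may stop anywhere, but must announce the correct class with probability at least $1-\varepsilon$ on every world.

We use fractional certificates (Aaronson, 2008; Tal, 2013; Gilmer et al., 2016). A vector $q\in[0,1]^n$ *covers* $d$ if
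$$\sum_{i:\,d'_i\ne d_i}q_i\ge1\qquad\text{whenever }\lambda(d')\ne\lambda(d).$$
Let $\Phi=\max_d\min\{\sum_ic_iq_i:q\text{ covers }d\}$. The next lemma is the standard coupling argument (Nisan, 1991).

**Lemma 2** (Fractional certificates bound every policy)**.** *$\Phi\le\mathrm{CERT}$ and $(1-2\varepsilon)\Phi\le\mathrm{RAND}_\varepsilon$.*

*Proof.* The indicator vector of a certificate is a cover. For the second claim, let $p_i$ be the probability that the policy reveals $i$ on $d$, and suppose $\lambda(d')\ne\lambda(d)$. With the same coins, the runs on $d$ and $d'$ coincide until a differing case is revealed. Their probabilities of announcing $\lambda(d)$ differ by at least $1-2\varepsilon$. Hence $\sum_{i:d_i\ne d'_i}p_i\ge1-2\varepsilon$, and $q_i=\min\{1,p_i/(1-2\varepsilon)\}$ covers $d$. □

**Theorem 2** (The randomized gap is exactly two)**.**

*(a) If $\rho=0$, then $c(\mathcal R)<2\Phi$. Thus every width order has worst-case cost less than $2\,\mathrm{RAND}_{\rm ad}$, and less than $2\,\mathrm{RAND}_\varepsilon/(1-2\varepsilon)$.*

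*(b) For every $m\ge2$ there is an instance with $2m^2+m+1$ binary cases, unit costs and a single threshold for which*
$$\mathrm{RAND}_{\rm ad}\le m^2+4m,\qquad \mathrm{RAND}_{\rm fix}\ge2m^2-m.$$

*Hence $\sup\mathrm{RAND}_{\rm fix}/\mathrm{RAND}_{\rm ad}=2$, both over instances with $\rho=0$ and over instances with a monotone link. The supremum is not attained.*

*Proof of (a).* Let $j$ be a narrowest relevant case, with witness pair $d,d'$. For $i\in\mathcal R\setminus\{j\}$, consider the box with $B_j=\{d_j,d'_j\}$, $B_i=\mathcal A_i$ and all other cases fixed as in $d$. Its return number is zero, so Lemma 1 forces $i$ to be relevant in it. Some change in case $i$ alone therefore alters the class of $d$ or of $d'$.

It follows that any covers $q$ of $d$ and $q'$ of $d'$ satisfy $q_i+q'_i\ge1$. They also satisfy $q_j=q'_j=1$. Summing with the costs gives $2\Phi\ge c(\mathcal R)+c_j$. The remaining claims follow from Theorem 1, Lemma 2 and (1). □

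Appendix B proves (b). The instance compares a binary integer with a hidden key, half of whose bits are ones. A few labels determine the key. A random sample then locates the leading mismatch approximately, and a carry scan finishes while skipping about half of the positions. A prepared list does not know which half can be skipped.

The dependence on $\varepsilon$ in (a) is also sharp. On the same instances, announce a uniformly random class with probability $2\varepsilon$ and otherwise run the exact policy. This gives $\mathrm{RAND}_\varepsilon\le(1-2\varepsilon)(m^2+4m)$.

### 3.2 MANY RETURNS AND UNEQUAL COSTS

The additive bound (3) says little when $\rho$ is large or a few cases carry most of the cost. A multiplicative bound follows by finding many cases that can each control the verdict alone.

**Lemma 3** (Isolation)**.** *Let $\lambda$ be any nonconstant function on a finite product support. For each $j\in\mathcal R$, choose a witness pair, and let $a_j,b_j$ be its values at $j$. There is a set $J\subseteq\mathcal R$ with $|J|\ge c(\mathcal R)/(8\Phi)$ and the following property. For each $j\in J$, if the cases outside $J$ are fixed as in the witness pair for $j$, then on $\prod_{i\in J}\{a_i,b_i\}$ the class is a nonconstant function of case $j$ alone.*

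*Proof.* Let $h_j$ be the sum of cheapest covers of the two witness worlds for $j$. Then $\sum_ic_ih_j(i)\le2\Phi$ and $h_j(j)=2$.

Put $s=\lceil c(\mathcal R)/(4\Phi)\rceil$. Draw $i_1,\dots,i_s$ independently from $\mathcal R$, with probabilities proportional to cost. For each $k$,
$$X_k=\sum_{l\ne k}h_{i_k}(i_l)\qquad\text{satisfies}\qquad\mathbb E X_k\le(s-1)\frac{2\Phi}{c(\mathcal R)}<\frac12.$$
By Markov's inequality, $\Pr[X_k<1]>1/2$. So some draw has at least $s/2$ indices $k$ with $X_k<1$. The corresponding cases are distinct, because $h_j(j)=2$. Let $J$ consist of them.

For $j\in J$ we have $\sum_{i\in J\setminus\{j\}}h_j(i)<1$. By the definition of a cover, no change confined to $J\setminus\{j\}$ alters the class of either witness world for $j$. This is the stated property. □

**Theorem 3** (Logarithmic gap for every link)**.**

*(a) For every link and all positive costs,*
$$\mathrm{OPT}_{\rm fix}\le8\big(1+2\log_2(\rho+2)\big)\,\Phi.$$

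*(b) For every $t\ge2$ there is a two-class, unit-cost instance with $\rho=2^{t+1}-4$, $\mathrm{OPT}_{\rm ad}\le2$, $\mathrm{OPT}_{\rm fix}=t+1$ and $\mathrm{RAND}_{\rm fix}\ge(t+1)/2$.*

*Hence, over instances with return number at most $\rho$, the suprema of $\mathrm{OPT}_{\rm fix}/\mathrm{OPT}_{\rm ad}$ and $\mathrm{RAND}_{\rm fix}/\mathrm{RAND}_{\rm ad}$ are both $\Theta(\log(\rho+2))$.*

*Proof.* (a) Take $J$ from Lemma 3 and put $t=|J|$. For $y\in\prod_{i\in J}\{a_i,b_i\}$, write $s(y)=\sum_{i\in J}y_i$. For each $j\in J$ there is a constant $\beta_j$ such that $g(\beta_j+s(y))$ is one class when $y_j=a_j$ and another when $y_j=b_j$. In particular, $s(y)$ determines $y$.

Sort the $2^t$ points by $s(y)$. Consecutive points differ in some coordinate, so some coordinate $j$ switches value $L\ge(2^t-1)/t$ times along the list. The sums $\beta_j+s(y)$ are attainable in $\Gamma$. The verdict word therefore has a two-letter alternating subsequence of length $L+1$. If $L\ge3$, this gives $\rho\ge L-1$. In every case $L\le\rho+2$.

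The arithmetic–geometric mean inequality for $1,2,\dots,2^{t-1}$ now gives
$$2^{(t-1)/2}\le\frac{2^t-1}{t}\le\rho+2.$$
Combine this with $c(\mathcal R)\le8t\Phi$.

(b) We encode the address function as a sum. Take $t$ data cases with sets $\{0,2^j\}$ for $0\le j<t$, and a selector with set $\{a2^t:0\le a<t\}$. On attainable sums, let $g(s)$ be binary digit number $\lfloor s/2^t\rfloor$ of $s$. The class is the selected data bit. All $t+1$ cases are relevant, and two adaptive reveals suffice.

Selector value $a$ contributes $2^{t-a}$ runs, starting with class 0 and ending with class 1. There are $2^{t+1}-2$ runs in total, so $\rho=2^{t+1}-4$. Every certificate contains the selected data case. Under a uniform selector, its expected rank among the data cases of any fixed order is $(t+1)/2$. Averaging gives the bound on $\mathrm{RAND}_{\rm fix}$. □

Lemmas 2 and 3 and relation (1) do not use additivity, so they also apply to decisions based on several totals.

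**Corollary 2** (Several metrics)**.** *On a product support, let each outcome contribute a vector in $\{0,\dots,M\}^k$, where $M\ge1$, and let the verdict be any nonconstant function of the vector sum. For all costs,*
$$\mathrm{OPT}_{\rm fix}\le16k\log_2(2kM)\,\Phi.$$
*For $k\ge2$, the supremum of $\mathrm{OPT}_{\rm fix}/\mathrm{OPT}_{\rm ad}$ over such instances is $\Theta(k\log(2kM))$.*

Appendix C gives the proof. For example, a macro-F1 ranking of $h$ frozen classifiers on $\ell$ classes depends on the $\ell$ class totals and $h\ell$ hit counts. The corollary applies with $M=1$ and $k=(h+1)\ell$.

## 4 Related Work

**Closest formal results.** Table 1 compares our bounds with those of Anonymous (2026). EquiCert (2026, Appendix A.2) also uses the narrowest-witness adversary, for one threshold and contributions in $\{-1,0,1\}$. Nonconstant symmetric Boolean functions are evasive whatever their link (see Dahiya & Mahajan, 2022, Proposition 2.2). A large return number therefore permits a gap but does not force one.

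| Setting | Anonymous (2026) | This paper |
|---|---|---|
| Zero deterministic gap | monotone links | every instance with $\rho=0$ |
| Arbitrary link, unit costs | example saving one label | largest saving exactly $\lfloor\rho/2\rfloor$ |
| Arbitrary link, any costs | no bound in terms of the link | largest ratio $\Theta(\log(\rho+2))$ |
| Monotone link, randomized | example with ratio $7/6$ | supremum exactly $2$ |

Table 1: Fixed versus adaptive order for additive scores on product supports. Extremes are over instances with return number at most $\rho$.

**Decision-tree complexity.** Theorem 2(a) follows the two-input argument of Montanaro & Osborne (2009), with Lemma 1 in place of monotonicity. Ben Daniel (2026) proves randomized lower bounds for read-once formulas with weighted threshold gates. These are lower bounds on adaptive cost, whereas Theorem 2(b) separates adaptive policies from random lists that stop early. For general Boolean functions, the number of relevant variables can be exponential in decision-tree depth; Wellens (2020) studies such bounds for several complexity measures. Theorem 3 makes the relation linear for additive decisions with bounded return number. Lemma 3 uses the usual sample-and-delete method (Alon & Spencer, 2016), and $\rho=0$ is the noncrossing condition of Kreweras (1972).

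**Stochastic testing and batching.** Hellerstein et al. (2022) and Ghuge et al. (2025) compare fixed and adaptive orders under a known product prior. Our randomized values are taken on the worst world, so those bounds do not determine them. Weng et al. (2026a;b) study adaptive and randomized batch boundaries for exact model comparison along a supplied order.

## 5 Discussion and Conclusion

On a product support, deterministic reordering of an additive comparison is useful only when verdicts interleave, and each label saved requires two returns. Without interleaving, randomized reordering can nearly halve the cost of the best random list, and even an oracle cannot halve it.

Three limits remain. Theorem 3 determines the order of the gap but not its leading constant. Our bounds concern label cost rather than computation: for $g(s)=\mathbf 1[s=T]$, deciding whether a history certifies already contains the complement of SUBSET SUM. Finally, we retain product support, which the coupled examples of Anonymous (2026, Proposition 3) show cannot simply be dropped.

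**Reproducibility statement.** All proofs appear in Section 3 and Appendices A–C. No claim depends on data or computation. The only imported theorem is the existence of detecting matrices, stated in Appendix C.

## A PROOFS OF PROPOSITION 1 AND COROLLARY 1

*Proof of Proposition 1.* (a) Put $H=r+2$. Take $r$ light cases with set $\{0,1\}$, $r$ heavy cases with set $\{0,H\}$, and a selector with set $\{0,1-rH\}$. On integers, let $g(s)=1$ if $s>0$ and $H\nmid s$, and let $g(s)=0$ otherwise.

Suppose $l$ light cases and $k$ heavy cases are nonzero.

- If the selector is $0$, the sum is $kH+l$. The class is 1 exactly when $l\ge1$.
- Otherwise the sum is $(k-r)H+l+1$. It lies in $[1,H-1]$ when $k=r$ and is negative when $k<r$. The class is 1 exactly when $k=r$.

All $2r+1$ cases are relevant; for the selector, take $l=1$ and $k=0$. Revealing the selector and then the appropriate group costs at most $r+1$. Class 0 has one run on the nonpositive sums and one at each of $H,\dots,rH$, and each is followed by a run of class 1. Hence $\rho=2r$. The gap is at least $r$, and Theorem 1 gives equality.

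(b) Fix $k\ge0$. Take $2k+1$ cases with set $\{0,1\}$ and $r$ cases with set $\{0,2k+2\}$. Let $g(s)=\mathbf 1[s\bmod(2k+2)>k]$. The class is the majority of the narrow cases, so $\mathrm{CERT}=k+1$ and $|P|=2k+1+r$. Each class has $r+1$ runs, so $\rho=2r$. □

*Proof of Corollary 1.* With at most two cut points, $\rho=0$ on every support, and Theorem 1 applies.

Otherwise let $t_1<t_2<t_3$ be the first three cut points. Put $H=t_3-t_1$ and $\theta=(t_1+t_2)/2-H$. Choose $\eta>0$ smaller than half the length of every interval. Take unit costs and
$$\mathcal A_1=\{-\eta,\eta\},\qquad\mathcal A_2=\{0,H\},\qquad\mathcal A_3=\{t_1,\theta\}.$$
If $d_3=t_1$, the sums are $t_1\pm\eta$ and $t_3\pm\eta$, and the class is a nonconstant function of $d_1$ alone. If $d_3=\theta$, the sum is below $t_1$ when $d_2=0$ and lies in $(t_1,t_2)$ when $d_2=H$. The class is then a nonconstant function of $d_2$ alone. All three cases are relevant, so $\mathrm{OPT}_{\rm ad}\le2<3=\mathrm{OPT}_{\rm fix}$. □

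## B RANDOMIZED POLICIES: PROOF OF THEOREM 2(b)

**The instance.** There are $N=2m^2$ data bits $x_0,\dots,x_{N-1}$, $m$ selector bits $z_0,\dots,z_{m-1}$ and a tie-breaking bit $u$. Group the data positions into pairs $\{2h,2h+1\}$ for $0\le h<m^2$. Pair $h$ belongs to block $b=\lfloor h/m\rfloor$, and its key bits are
$$\kappa_{2h}=z_b,\qquad\kappa_{2h+1}=1-z_b.$$
The class is
$$\lambda=\mathbf 1\Big[u+\sum_{k=0}^{N-1}2^k(x_k-\kappa_k)>\tfrac12\Big].$$
Each $\kappa_k$ is affine in one selector bit. So this is a single threshold of a sum of $2m^2+m+1$ binary contributions on a product support.

Call $k$ a *mismatch* if $x_k\ne\kappa_k$. The class equals $x_k$ at the highest mismatch, and equals $u$ if there is no mismatch.

**Adaptive policies.** Consider the following policy.

1. Reveal $u$ and all selector bits.
2. Reveal each data bit independently with probability $1/m$. If the sample contains a mismatch, let $k^*$ be its highest one and set $v=x_{k^*}$. Otherwise set $k^*=-1$ and $v=u$.
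3. Scan $k=k^*+1,\dots,N-1$. If $\kappa_k\ne v$, skip $k$. If $\kappa_k=v$, reveal $x_k$ unless it is already known, and set $v=x_k$.

We claim that after position $k$, the bit $v$ equals the data bit at the highest mismatch up to $k$, or $u$ if there is none. This holds at $k^*$. If $\kappa_k\ne v$, a mismatch at $k$ would have $x_k=v$, so $v$ stays correct for either value of $x_k$. If $\kappa_k=v$, the update changes $v$ exactly when $k$ is a mismatch. The claim holds in every world consistent with the reveals, so the final history certifies the class $v$.

Let $Z$ be the number of mismatches above $k^*$. If a pair contains none of them, then $v$ is constant while that pair is scanned. Its two key bits differ, so step 3 reveals at most one of its positions. Every other pair costs at most two. Step 3 therefore costs at most $m^2+Z$.

The event $Z\ge l$ requires the sample to miss the $l$ highest mismatches. On every world,
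$$\mathbb EZ\le\sum_{l\ge1}(1-1/m)^l=m-1.$$
The total expected cost is at most $(m+1)+2m+m^2+(m-1)=m^2+4m$.

**Fixed orders.** Draw $u$ and the selector bits independently and uniformly, and set $x=\kappa$. The class is $u$. Call position $k$ *forced* if $\kappa_k=u$. Flipping a forced data bit creates a single mismatch with value $1-u$ and changes the class. Every certificate therefore contains all forced positions. Each block has exactly $m$ unforced positions.

Fix an order and list its data positions backward. Let $k_1,\dots,k_m$ be the first positions of the $m$ blocks in this backward list, in order of appearance. Given $u$, whether $k_l$ is forced depends only on the selector of its block. These events are independent and have probability $1/2$. Let $T$ be the length of the initial unforced stretch of $k_1,\dots,k_m$. Then
$$\mathbb ET=\sum_{l=1}^m2^{-l}<1.$$

The unrevealed data positions form an initial segment of the backward list and are all unforced. They lie in the blocks of $k_1,\dots,k_T$, so there are at most $mT$ of them. Every fixed order thus has expected cost at least $2m^2-m$ under this distribution. By averaging, every distribution over fixed orders pays at least this much on some world.

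The resulting ratio is at least $(2m-1)/(m+4)$, which tends to $2$. □

## C PROOF OF COROLLARY 2

*Proof.* Take $J$ from Lemma 3 and put $t=|J|$. On the cube $\prod_{i\in J}\{a_i,b_i\}$, the vector sum over $J$ determines the class under each of the $t$ settings of the outside cases. It therefore determines every coordinate, and $2^t\le(tM+1)^k$. With $x=t/k$,
$$2^x\le xkM+1\le(x+1)kM\le2^{1+x/2}kM.$$
Hence $t\le2k\log_2(2kM)$. The upper bound follows from $c(\mathcal R)\le8t\Phi$.

For the lower bound, suppose $t\ge2$ vectors in $\{0,\dots,M\}^{k-1}$ have distinct subset sums. Create $t$ unit-cost data cases, each contributing either zero or its vector to the first $k-1$ totals. Add $t-1$ selector cases of total cost one, each contributing 0 or 1 to the last total. The verdict decodes the data bits from the first $k-1$ totals and returns the bit indexed by the last. Then $\mathrm{OPT}_{\rm ad}\le2$ and $\mathrm{OPT}_{\rm fix}\ge t$. The ratio is at least $t/2$, a bound that is trivial when $t=1$.

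Powers of two in each coordinate give $t=(k-1)(\lfloor\log_2M\rfloor+1)$. Lindström (1965) and Cantor & Mills (1966) proved that there are $0/1$ matrices with $t$ columns and $(2+o(1))t/\log_2t$ rows that are injective on $\{0,1\}^t$. Their columns give $t=\Omega(k\log k)$. The larger of these two values is $\Omega(k\log(2kM))$. □
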